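\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\xh}{\hat{x}}
\newcommand{\NSP}{\mathrm{NSP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\med}{median}

\begin{document}

\title{Shot Noise Is Almost Free in Compressive Sensing\\
with Binary Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary matrix whose columns have $q$ ones each and overlap in
at most $d$ rows. Lotfi and Vidyasagar showed that one majority vote
recovers every $k$-sparse vector, with $M$ measurements arbitrarily
corrupted, if $q>2kd+2M$. We ask whether sparsity and corruptions really
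have to share one budget. They must if each component is decoded from its
own measurements, but otherwise they hardly interact. One linear program
followed by one vote succeeds whenever $q>\max\{2M,\,kd+6\sqrt{2Md}\}$.
The terms $2M$ and $kd$ are optimal for every decoder, and a term of order
$\sqrt M$ cannot be avoided in general. For DeVore's $m\times n$ matrix,
the same decoder corrects every pattern of fewer than $q/2$ corruptions on
almost every support of size up to a constant times $m/\ln n$, even if the
signal values and the corruptions are chosen after the support. Both
results are stable under dense noise and approximate sparsity. When there
are too many corruptions for exact recovery, the number of wrong components
is asymptotically optimal over a wide range.
\end{abstract}

\section{Introduction}

\subsection{Compressive Sensing with Shot Noise}

In compressive sensing, a vector $x\in\R^n$ with few significant components
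is to be reconstructed from $m$ linear measurements. This paper concerns
the case where some of the measurements are wrong by arbitrary amounts.
We write $[n]=\{1,\dots,n\}$, $\nm{x}_0=|\supp(x)|$ and
$\Sigma_k=\{x\in\R^n:\nm{x}_0\le k\}$. The vector $x_S$ agrees with $x$ on
the set $S$ and is zero elsewhere. The \textbf{sparsity index} is
$\sigma_k(x)=\min_{|S|\le k}\nm{x_{S^c}}_1$. The measurement model is
\begin{equation}\label{eq:model}
y=Ax+\eta+\xi,\qquad \nm{\eta}_0\le M .
\end{equation}
Here $\eta$ is the \textbf{shot noise}, whose locations and magnitudes are
unknown and may depend on $x$, and $\xi$ is ordinary dense noise.
Throughout, $k,M\ge1$.

\begin{definition}
A decoder $\Delta:\R^m\to\R^n$ achieves \textbf{$(k,M)$-recovery} with the
matrix $A$ if $\Delta(Ax+\eta)=x$ whenever $x\in\Sigma_k$ and
$\nm{\eta}_0\le M$.
\end{definition}

For $A\in\{0,1\}^{m\times n}$, let $N_j\subseteq[m]$ be the support of
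column $j$, and let $N(S)=\bigcup_{j\in S}N_j$. Following \cite{LV18}, we
say that $A$ satisfies the \textbf{main assumption} if
\[
|N_j|=q\ \text{ for all } j,\qquad
|N_j\cap N_l|\le d\ \text{ for all } j\ne l .
\]
The number $d>0$ is called $r-1$ in \cite{LV18}. In general we do not
require it to be an integer.

The principal example is the \textbf{DeVore matrix} \cite{DeVore}, known
in group testing as the Kautz--Singleton matrix \cite{KS}. Let $q$ be a
prime power and $3\le r\le q$. The rows are the pairs $(a,b)\in\F_q^2$, the
columns are the polynomials $f\in\F_q[X]$ of degree less than $r$, and the
entry is $1$ when $f(a)=b$. Thus $m=q^2$, $n=q^r$ and $d=r-1$.

\subsection{Overview and Contributions}

Lotfi and Vidyasagar \cite{LV18} estimate $x_j$ by a majority vote among
the measurements $y_i$, $i\in N_j$. They prove that this achieves
$(k,M)$-recovery if
\begin{equation}\label{eq:LV}
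q>2kd+2M .
\end{equation}
Under this condition each corrupted measurement uses up part of the
sparsity budget, and nothing is left as $M$ approaches $q/2$. Is this
exchange a property of the matrix, or only of the decoder? We have not
seen this question asked.

The answer is that the exchange belongs to the decoder. For the DeVore
matrix, \eqref{eq:LV} is within $d$ of the best condition for any rule that
computes $x_j$ from the measurements in $N_j$ (Theorem~\ref{thm:local}).
If the decoder may look at all of $y$, then the cost of $M$ corruptions is
measured not by $M$ but by
\[
\beta:=\sqrt{2Md}.
\]
Our main result, Theorem~\ref{thm:main}, turns a null space inequality,
which makes no reference to shot noise, into a recovery guarantee with shot
noise. It has the following consequences.

\begin{enumerate}
\item \emph{All sparse vectors.} Under the main assumption,
$(k,M)$-recovery is possible in polynomial time if
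\begin{equation}\label{eq:new}
q>\max\{2M,\ kd+6\beta\}
\end{equation}
(Theorem~\ref{thm:all}). The condition $q>2M$ is needed even for $k=1$.
For the DeVore matrix with $r=3$, the case used in \cite{LV18}, we show that
$q>kd$ is needed even without noise. So for this matrix the achievable
pairs $(kd/q,\,2M/q)$ fill the unit square as $q\to\infty$. The region
\eqref{eq:LV} is a quarter of that square.

\item \emph{Almost all supports.} For the DeVore matrix, every pattern of
fewer than $q/2$ corruptions is corrected on almost every support of size
$k\le cm/\ln n$ (Theorem~\ref{thm:stat}). This is the order of sparsity
that $\ell_1$-norm minimization reaches with a Gaussian matrix and no
noise. In comparison, \eqref{eq:LV} requires $k<\sqrt m$.

\item \emph{More than $q/2$ corruptions.} Exact recovery is then
impossible in general. Our decoder errs in at most $2M/(q-3\beta)$
components, while about $2M/q$ errors are unavoidable if $k$ is at least
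that large. The guarantee holds on all supports if $q>kd+6\beta$, which for
the DeVore matrix with fixed $r$ allows a constant fraction of the
measurements to be corrupted. It holds on almost all supports for $kM$ up
to order $m^{3/2}/\ln n$, when $q\ln q\le k\le cm/\ln n$.
\end{enumerate}

The reason is that $M$ corrupted rows cannot do serious damage to many
columns. One can give up fewer than $\beta/d$ columns, together with all of
their rows, so that every other column loses at most $\beta$ rows. A linear
program recovers those other components without being told which they are.
After that, so little interference remains that a vote repairs the rest.

\section{Literature Review}

\subsection{Binary Matrices and $\ell_1$-Norm Minimization}

We use the robust null space property relative to a set
\cite[Chapter 4]{FR} in the following normalization.

\begin{definition}
Let $S\subseteq[n]$, $0\le\rho<1$ and $\lambda>0$. The matrix $A$ satisfies
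$\NSP(S;\rho,\lambda)$ if
\begin{equation}\label{eq:nsp}
2\nm{v_S}_1\le\rho\nm{v}_1+\frac1\lambda\nm{Av}_1
\qquad\text{for all } v\in\R^n .
\end{equation}
\end{definition}

Liu and Xia \cite{LX} showed that, under the main assumption and without
noise, $\ell_1$-norm minimization recovers all of $\Sigma_k$ if $kd<q$.
Lotfi and Vidyasagar \cite{LV20} later derived a robust null space property
in the same range. Their coefficient of $\nm{Av}$ is of order
$k\sqrt n/\sigma_{\min}$, where $\sigma_{\min}$ is the least nonzero
singular value of $A$, and their error bound grows with the magnitude of
the noise. For shot noise the size of this coefficient is decisive, and
Lemma~\ref{lem:nsp} reduces it to $3/q$.

Coefficients of order $1/q$ are known for expanders \cite{BGIKS}. A binary
matrix with column weight $q$ is a \textbf{$(K,1-\theta)$-expander} if
$|N(S)|\ge(1-\theta)q|S|$ whenever $|S|\le K$.

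\begin{theorem}\label{thm:FR}
{\rm(See \cite[Theorem 13.11]{FR}.)} If $A$ is a $(2k,1-\theta)$-expander
with $\theta<1/6$, and $|S|\le k$, then
$(1-4\theta)\nm{v_S}_1\le2\theta\nm{v_{S^c}}_1+\nm{Av}_1/q$ for all $v$.
\end{theorem}

\subsection{Recovery from Corrupted Measurements}

Penalizing the $\ell_1$-norms of both the signal and the residual is a
standard way to handle gross errors \cite{LDB,WM,Li,NT,FM}. The guarantees
in those papers are for random matrices or randomly sampled rows. Petersen
and Jung \cite{PJ} choose the penalty from the null space constants, as we
do, and obtain error bounds proportional to the norm of the noise.

For a fixed matrix, Studer, Kuppinger, Pope and B\"olcskei \cite{SKPB}
give conditions based on the coherence between $A$ and the identity matrix.
Under the main assumption this coherence is $1/\sqrt q$, and their
conditions require $kM=O(q)$. The best previous condition that we know of
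under the main assumption is therefore \eqref{eq:LV}. The weaker goal of
bounding the number of wrong components by the number of wrong checks comes
from Spielman's error-reduction codes \cite{Spielman}, which are built from
expanders.

\subsection{Statistical Recovery}

Incoherent, nearly tight frames allow sparsity of order $m/\ln n$ when the
support and the signs are random \cite{Tropp,CP}. Related properties of
random supports are studied in \cite{BMW,CH}. Pope, Bracher and Studer
\cite{PBS} add sparse corruptions within a random model of this kind.
In Theorem~\ref{thm:stat}, by contrast, one good support withstands all
signal values and all corruptions simultaneously. Its proof uses three
standard facts.

\begin{itemize}
\item[(F1)] (Symmetrization and contraction, \cite[Section 11.3]{BLM}.)
Let $\delta_j$ be Bernoulli variables with mean $p$ and let $\epsilon_j$ be
uniform signs, all independent. For bounded $\mathcal K\subseteq\R^n$,
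\[
\E\sup_{v\in\mathcal K}\sum_j(\delta_j-p)|v_j|
\le2\,\E\sup_{v\in\mathcal K}\sum_j\epsilon_j\delta_jv_j .
\]
\item[(F2)] (Self-bounding functions, \cite[Theorem 6.12]{BLM}.)
Let $Y\ge0$ be a function of independent variables, and let $Y_j$ be a
function of all but the $j$-th. If $0\le Y-Y_j\le1$ and
$\sum_j(Y-Y_j)\le Y$, then
$\Pr\{Y\ge\E Y+t\}\le\exp(-t^2/(2\E Y+2t/3))$ for $t>0$.
\item[(F3)] (See \cite{KB}.) A binomial variable with integer mean $k$ is
at least $k$ with probability at least $1/2$.
\end{itemize}

\section{The Decoding Algorithm}

\subsection{The Algorithm and the Main Theorem}

\noindent\textbf{Recovery Algorithm} (with parameter $\lambda>0$).
\begin{enumerate}
\item \emph{Linear program.} Let $z$ be any minimizer of
$F(z):=\lambda\nm{z}_1+\nm{y-Az}_1$.
\item \emph{Vote.} For each $j\in[n]$, set
$\xh_j=z_j+\med\{(y-Az)_i:i\in N_j\}$.
\end{enumerate}
The second step is the decoder of \cite{LV18} applied to the residual, with
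the median in place of the majority. We use only one property of the
median: if more than half of the numbers lie in an interval, then so does
their median.

For the rest of this subsection, $A$ satisfies the main assumption,
$T=\supp(\eta)$ has at most $M$ elements, and
\[
t_j:=|N_j\cap T|
\]
is the number of corrupted measurements seen by column $j$. The first lemma
selects the columns to be given up. It is a closure argument, of a kind
familiar from the use of expanders in proof complexity \cite{AR}.

\begin{lemma}\label{lem:closure}
There is a set $H\subseteq[n]$ with $d|H|<\beta$ such that, with
$U:=T\cup N(H)$, every $j\notin H$ satisfies $|N_j\cap U|\le\beta$.
In particular, $H$ contains every $j$ with $t_j>\beta$.
\end{lemma}

\begin{proof}
Start with $H=\emptyset$. As long as some $j\notin H$ has more than $\beta$
rows in $T\cup N(H)$, add one such $j$ to $H$. A column added when $|H|=i$
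has at most $id$ rows in $N(H)$, and hence more than $\beta-id$ rows in
$T\setminus N(H)$. These sets of rows are disjoint for different steps.
If the procedure made $h=\lceil\beta/d\rceil$ steps, then, since
$(h-1)d<\beta$, we would have
\[
M>\sum_{i=0}^{h-1}(\beta-id)=h\Bigl(\beta-\frac{(h-1)d}{2}\Bigr)
>\frac{h\beta}{2}\ge\frac{\beta^2}{2d}=M .
\]
So it stops with $|H|\le h-1<\beta/d$.
\end{proof}

The second lemma says that heavily corrupted columns are too few to spoil
a vote.

\begin{lemma}\label{lem:vote}
Suppose $q>6\beta$, and let $B\subseteq\{l:t_l>q/6\}$. For $j\in[n]$ put
$C_j:=N_j\setminus\bigl(T\cup N(B\setminus\{j\})\bigr)$. Then:
\begin{enumerate}
\item $|C_j|>q/2$ for every $j$ with $t_j\le q/2-\beta$.
\item At most $2M/(q-3\beta)$ indices have $t_j>q/2-\beta$.
\item If $2M<q$, then $|C_j|>q/2$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q/6>\beta$, we have $B\subseteq H$. Thus $b:=|B\setminus\{j\}|$
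satisfies $db<\beta$. Item 1 follows from $|C_j|\ge q-t_j-db$.

The indices in Item 2 also lie in $H$, so their number $s$ satisfies
$ds<\beta$. Applying inclusion--exclusion to their sets $N_j\cap T$ gives
$M\ge s(q/2-\beta)-ds^2/2\ge s(q-3\beta)/2$.

For Item 3 we may assume that $t_j>q/2-\beta>q/3$. Then $M>q/3$, so
$q^2>36\beta^2=72Md>24qd$, and therefore $d<q/24$. Applying
inclusion--exclusion to the $b+1$ sets $N_l\cap T$, $l\in B\cup\{j\}$,
gives $M\ge t_j+bq/6-db(b+1)/2$. Hence
\[
t_j+db\le M-b\Bigl(\frac q6-\frac{db}{2}-\frac{3d}{2}\Bigr)
\le M<\frac q2 ,
\]
because $db/2<q/12$ and $3d/2<q/16$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose $A$ satisfies the main assumption and $\NSP(S;\rho,\lambda)$, where
\[
\lambda\le q/3,\qquad \gamma:=1-\rho-2\beta/\lambda>0 .
\]
Let $x\in\R^n$, let $y$ be as in \eqref{eq:model}, and put
$\varepsilon:=(2\nm{x_{S^c}}_1+4\nm{\xi}_1/\lambda)/\gamma$. Then:
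\begin{enumerate}
\item The linear program satisfies
$\sum_{j:\,t_j\le q/2-\lambda}|z_j-x_j|\le\varepsilon$.
\item The output satisfies $|\xh_j-x_j|\le\varepsilon+\nm{\xi}_\infty$ for
every $j$ with $t_j\le q/2-\beta$. This excludes at most $2M/(q-3\beta)$
indices.
\item If $2M<q$, then $\nm{\xh-x}_\infty\le\varepsilon+\nm{\xi}_\infty$.
\end{enumerate}
In particular, if $\supp(x)\subseteq S$, $\xi=0$ and $2M<q$, then $\xh=x$.
\end{theorem}

\begin{proof}
The hypotheses give $2\beta<\lambda\le q/3$, so $q>6\beta$. Take $H$ and $U$
from Lemma~\ref{lem:closure}, and let $B:=\{j:t_j>q/2-\lambda\}$. Every
$j\in B$ has $t_j>q/6$, so $B\subseteq H$. Put $v=z-x$. We compare $z$ with
\[
z':=x+v_H,\qquad z'':=x+v_B .
\]
For any vectors $a,w$ and any index set $I$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\nm{a+w}_1-\nm{a}_1\ge\nm{w_{I^c}}_1-\nm{w_I}_1-2\nm{a_{I^c}}_1 .
\end{equation}

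\textbf{Comparison of $z$ and $z'$.} Let $u=z-z'=v_{H^c}$. Applying
\eqref{eq:tri} to the components outside $H$, with $I=S$, gives
\[
\nm{z}_1-\nm{z'}_1\ge\nm{u}_1-2\nm{u_S}_1-2\nm{x_{S^c}}_1 .
\]
The residual $y-Az'=\eta+\xi-Av_H$ equals $\xi$ outside $U$. Also
$\nm{(Au)_U}_1\le\beta\nm{u}_1$, because each column outside $H$ has at
most $\beta$ rows in $U$. So \eqref{eq:tri} with $I=U$ gives
\[
\nm{y-Az}_1-\nm{y-Az'}_1\ge\nm{Au}_1-2\beta\nm{u}_1-2\nm{\xi}_1 .
\]
Combining these two bounds with \eqref{eq:nsp}, we get
\begin{equation}\label{eq:first}
F(z)-F(z')\ge\lambda\gamma\nm{v_{H^c}}_1-2\lambda\nm{x_{S^c}}_1
-2\nm{\xi}_1 .
\end{equation}

\textbf{Comparison of $z'$ and $z''$.} Let $w=z'-z''=v_{H\setminus B}$ and
$U'=T\cup N(B)$. The residual $y-Az''$ equals $\xi$ outside $U'$. Since
$d|H|<\beta$, each $j\in H\setminus B$ has at least $q-t_j-\beta$ rows that
lie neither in $T$ nor in another column of $H$. These rows are outside
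$U'$, and $Aw$ equals $w_j$ on them. The same column has at most
$t_j+\beta$ rows in $U'$. Hence
\[
\nm{(Aw)_{(U')^c}}_1-\nm{(Aw)_{U'}}_1
\ge\sum_{j\in H\setminus B}(q-2t_j-2\beta)|w_j|
\ge(2\lambda-2\beta)\nm{w}_1 .
\]
Now use \eqref{eq:tri} with $I=U'$, together with
$\nm{z'}_1-\nm{z''}_1\ge-\nm{w}_1$ and $\lambda-2\beta\ge\lambda\gamma$.
This gives
\begin{equation}\label{eq:second}
F(z')-F(z'')\ge\lambda\gamma\nm{v_{H\setminus B}}_1-2\nm{\xi}_1 .
\end{equation}
Since $F(z)\le F(z'')$, adding \eqref{eq:first} and \eqref{eq:second} shows
that $\nm{v_{B^c}}_1\le\varepsilon$. This is Item~1.

\textbf{The vote.} Let $C_j$ be as in Lemma~\ref{lem:vote}. For $i\in C_j$,
\[
z_j+(y-Az)_i-x_j=\xi_i-\sum_{l\ne j:\ i\in N_l}v_l ,
\]
and no index $l$ in this sum belongs to $B$. The right side is therefore at
most $\varepsilon+\nm{\xi}_\infty$ in magnitude. The same bound holds for
$\xh_j-x_j$ whenever $|C_j|>q/2$. Items 2 and 3 now follow from
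Lemma~\ref{lem:vote}.
\end{proof}

\subsection{Recovery of All Sparse Vectors}

To apply Theorem~\ref{thm:main} we need $\lambda$ to be of order $q$
throughout the range $kd<q$. The next proof combines the balancing of signs
in \cite{LX} with a device from \cite{BGIKS}, in which each row is assigned
to its largest component.

\begin{lemma}\label{lem:nsp}
If $A$ satisfies the main assumption, $|S|\le k$ and $kd<q$, then $A$
satisfies $\NSP(S;kd/q,\,q/3)$.
\end{lemma}

\begin{proof}
Fix $v$, and discard from $S$ the indices where $v$ vanishes. Split $S$ into
$S_+$ and $S_-$ according to the sign of $v$, and let $k_\pm=|S_\pm|$. Let
$P$ and $Q$ be the $\ell_1$-norms of the positive and negative parts of the
whole vector $v$. Assign each row $i\in N(S)$ to an index $j\in S$ with
$i\in N_j$ and $|v_j|$ maximal, and let $s_i$ be the sign of that $v_j$.
Put $s_i=0$ on all other rows. We bound
$\IP{s}{Av}=\sum_jv_j\sum_{i\in N_j}s_i$ from below.

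An index $j\in S$ contributes $q|v_j|$, less $2|v_j|$ for each of its rows
that is assigned to an index of the opposite sign. A pair
$(j,l)\in S_+\times S_-$ shares at most $d$ rows, so it causes a loss of at
most $2d\min\{|v_j|,|v_l|\}\le d(|v_j|+|v_l|)$. An index $j\notin S$
contributes at least $-dk_-|v_j|$ if $v_j>0$, and at least $-dk_+|v_j|$ if
$v_j<0$. Altogether,
\[
\nm{Av}_1\ge\IP{s}{Av}\ge q\nm{v_S}_1-d(k_-P+k_+Q)
\ge q\nm{v_S}_1-kd\max\{P,Q\}.
\]
The entries of $Av$ sum to $q(P-Q)$, so
$2\max\{P,Q\}\le\nm{v}_1+\nm{Av}_1/q$. Hence
$2q\nm{v_S}_1\le kd\nm{v}_1+(2+kd/q)\nm{Av}_1$, and $2+kd/q<3$.
\end{proof}

\begin{theorem}\label{thm:all}
Suppose $A$ satisfies the main assumption with $q>kd+6\beta$, and run the
algorithm with $\lambda=q/3$. Then, for every $x\in\R^n$ and every $y$ as
in \eqref{eq:model}, the conclusions of Theorem~\ref{thm:main} hold with
\[
\varepsilon=\frac{2q\,\sigma_k(x)+12\nm{\xi}_1}{q-kd-6\beta}.
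\]
In particular, \eqref{eq:new} implies $(k,M)$-recovery.
\end{theorem}

\begin{proof}
Let $S$ index the $k$ components of $x$ that are largest in magnitude. By
Lemma~\ref{lem:nsp}, Theorem~\ref{thm:main} applies with
$\gamma=(q-kd-6\beta)/q$.
\end{proof}

The choice $\lambda=q/3$ requires no knowledge of $k$, $M$ or the noise
level. It also works for every good expander.

\begin{theorem}\label{thm:exp}
If $A$ is a $(2k,0.99)$-expander with column weight $q$, then the algorithm
with $\lambda=q/3$ achieves $(k,M)$-recovery for every $M<q/2$.
\end{theorem}

\begin{proof}
Expansion of pairs gives the main assumption with $d=q/50$, so
$\beta<q/\sqrt{50}$. Theorem~\ref{thm:FR} gives $\NSP(S;2/49,\,q/3)$
whenever $|S|\le k$. Thus $\gamma>1-2/49-6/\sqrt{50}>0$.
\end{proof}

At half the sparsity of Theorem~\ref{thm:all}, the linear program can be
dispensed with.

\begin{theorem}\label{thm:three}
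Suppose $A$ satisfies the main assumption with
$q>\max\{2M,\,6\beta,\,2kd+2\beta\}$. Then three successive votes, starting
from $z=0$, achieve $(k,M)$-recovery.
\end{theorem}

\begin{proof}
A vote returns the correct $x_j$ if more than $q/2$ rows of $N_j$ avoid $T$
and avoid all other columns whose current estimate is wrong. In the first
vote this holds for every $j\notin H$, because $t_j+kd\le\beta+kd<q/2$.
In the second it holds for every $j$ with $t_j\le q/2-\beta$, because
$d|H|<\beta$. The indices that are still wrong have $t_j>q/6$. By Item 3 of
Lemma~\ref{lem:vote}, the third vote is correct everywhere.
\end{proof}

\subsection{Recovery on Almost All Supports}

For $M<q/2$ and fixed $\rho$, Theorem~\ref{thm:main} only needs $\lambda$ to
be of order $\sqrt{qd}$. On a typical support of the DeVore matrix, this
remains available far beyond $k=q$. We have not tried to optimize the
constants below.

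\begin{theorem}\label{thm:stat}
Let $A$ be the DeVore matrix and let $c=10^{-7}$. Put
$\kappa:=\max\{k,\,q\ln q\}$, and suppose that
\begin{equation}\label{eq:stat}
\kappa\le\frac{cm}{\ln n},\qquad M\le\frac{cq^3}{\kappa\ln n},\qquad
\lambda=\frac1{100}\sqrt{\frac{q^3}{\kappa\ln q}} .
\end{equation}
Then for all but a fraction $2q^{-9}$ of the sets $S$ of size $k$, the
hypotheses of Theorem~\ref{thm:main} hold with $\rho=1/2$ and
$\gamma\ge1/4$. For each such $S$, the algorithm recovers every $x$
supported on $S$ from $y=Ax+\eta$, for every $\eta$ with $\nm{\eta}_0<q/2$.
\end{theorem}

\begin{proof}
The first condition in \eqref{eq:stat} makes the upper limit on $M$ at least
$q$. Thus the last sentence follows from the one before it. Using
$\ln n=r\ln q$, we get from \eqref{eq:stat} that
\[
\lambda\le\frac{q}{100\ln q}\le\frac q3,\qquad
\lambda^2\ge1000\,qr\ge4d^2,\qquad
\beta^2\le\frac{\lambda^2}{500}.
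\]
It therefore suffices to prove $\NSP(S;1/2,\lambda)$. Define
\[
\mathcal K:=\Bigl\{v:\frac{\nm{v}_1}{2}+\frac{\nm{Av}_1}{\lambda}\le1\Bigr\},
\qquad Z(S):=\max_{v\in\mathcal K}\nm{v_S}_1 .
\]
We have to show that $Z(S)\le1/2$. We first treat a random set $S'$ whose
indicators $\delta_j$ are independent with mean $p=k/n$.

\textbf{Expectation.} Let $G=A^\top A-qI$, so that $qv=A^\top Av-Gv$. Let
$w_j=\epsilon_j\delta_j$ as in (F1). For $v\in\mathcal K$,
\[
q\IP{w}{v}=\IP{Aw}{Av}-\IP{Gw}{v}
\le\lambda\nm{Aw}_\infty+2\nm{Gw}_\infty .
\]
Since $\nm{v}_1\le2$ on $\mathcal K$, (F1) gives
\begin{equation}\label{eq:EZ}
\E Z(S')\le\frac{2k}{n}+\frac{2\lambda}{q}\,\E\nm{Aw}_\infty
+\frac4q\,\E\nm{Gw}_\infty .
\end{equation}
Let $g$ be a fixed vector with $p\sum_j(\cosh g_j-1)\le V$. For $|s|\le1$
we have $\cosh(sg_j)-1\le s^2(\cosh g_j-1)$, and hence
\[
\E e^{s\IP{g}{w}}=\prod_j\bigl(1+p(\cosh(sg_j)-1)\bigr)\le e^{s^2V}.
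\]
Given $N$ such vectors, put $L=\ln(2N)$. Jensen's inequality gives
$\E\max_g|\IP{g}{w}|\le L/s+sV$ for $0<s\le1$. The choice
$s=\min\{1,\sqrt{L/V}\}$ yields
\begin{equation}\label{eq:max}
\E\max_g|\IP{g}{w}|\le2\sqrt{VL}+L .
\end{equation}

Each row of $A$ has $n/q$ ones, so \eqref{eq:max} applies to these rows with
$V=\kappa/q$ and $L\le3\ln q$. Because $\kappa\ge q\ln q$, we get
$\E\nm{Aw}_\infty\le6.5\sqrt{\kappa\ln q/q}$. The second term of
\eqref{eq:EZ} is thus at most $0.13$.

The diagonal of $G$ is zero. The other entries in any row are the numbers
$\nu(f)$ of roots in $\F_q$ of the nonzero polynomials $f$ of degree at most
$d$. Exactly $q^{r-i}$ polynomials of degree at most $d$ vanish on a given
set of $i\le d$ points. Expanding $e^{\nu}=(1+(e-1))^{\nu}$ therefore gives
\[
\sum_{f\ne0}e^{\nu(f)}\le\sum_{i=0}^{d}\binom qi(e-1)^iq^{r-i}
\le ne^{e-1}<6n .
\]
Since $\cosh\nu-1\le e^\nu/2$, the bound \eqref{eq:max} applies to the rows
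of $G$ with $V=3\kappa$ and $L\le2\ln n$. Because $\ln n\le\kappa$, we get
$\E\nm{Gw}_\infty\le7\sqrt{\kappa\ln n}\le7\sqrt c\,q$. Altogether,
$\E Z(S')\le2c+0.13+28\sqrt c<1/4$.

\textbf{Concentration.} For $v\in\mathcal K$ we have
$q|v_j|\le\nm{Av}_1+d\nm{v}_1\le\lambda$, because $d\le\lambda/2$. Put
$Y=qZ(S')/\lambda$ and $Y_j=qZ(S'\setminus\{j\})/\lambda$. If $v$ attains
$Z(S')$, then $0\le Y-Y_j\le q\delta_j|v_j|/\lambda$. These upper bounds
are at most $1$ and sum to $Y$. So (F2) with $t=q/(4\lambda)$ gives
\[
\Pr\{Z(S')>1/2\}\le\exp\Bigl(-\frac{3q}{32\lambda}\Bigr)\le q^{-9}.
\]
By (F3), $|S'|\ge k$ with probability at least $1/2$. Conditional on this
event, a uniformly chosen $k$-subset $S$ of $S'$ is uniform among all
$k$-subsets of $[n]$, and $Z(S)\le Z(S')$. Hence at most a fraction
$2q^{-9}$ of the $k$-subsets have $Z(S)>1/2$.
\end{proof}

\section{Number of Measurements Required}

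\subsection{Limits on Local Decoders}

We first show that the exchange in \eqref{eq:LV} cannot be removed by a
better voting rule.

\begin{theorem}\label{thm:local}
Let $A$ be the DeVore matrix, let $j\in[n]$, and suppose that
$q\le(2k-1)d+2M$. Then no function of $(y_i)_{i\in N_j}$ returns $x_j$ for
all $y=Ax+\eta$ with $x\in\Sigma_k$ and $\nm{\eta}_0\le M$.
\end{theorem}

\begin{proof}
Let $f$ be the polynomial of column $j$, and identify $N_j$ with $\F_q$
through $a\mapsto(a,f(a))$. Partition $\F_q$ into sets $I_1,\dots,I_{2k-1}$
of size at most $d$ and two sets $J,J'$ of size at most $M$. For each
nonempty $I_i$, the polynomial $f_i=f+\prod_{a\in I_i}(X-a)$ agrees with $f$
exactly on $I_i$. Write $\mathbf e_f$ for the unit vector indexed by $f$.
Omitting the terms with $I_i=\emptyset$, let
\[
x=\mathbf e_f-\sum_{i<k}\mathbf e_{f_i},\qquad
x'=\sum_{i\ge k}\mathbf e_{f_i}.
\]
Both vectors are $k$-sparse, and $x_j\ne x'_j$. On $N_j$, the difference
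$Ax-Ax'$ is the indicator of $J\cup J'$. Subtracting $1$ from $Ax$ on $J$
and adding $1$ to $Ax'$ on $J'$ makes the two agree on $N_j$.
\end{proof}

\subsection{Limits on Arbitrary Decoders}

The next theorem accounts for each of the three terms in \eqref{eq:new}.
The \textbf{spark} of $A$ is the least value of $\nm{v}_0$ over nonzero $v$
with $Av=0$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Under the main assumption, $(k,M)$-recovery requires $q>2M$. For the
DeVore matrix, every decoder errs in at least
$\min\{k,q,\lfloor M/\lceil q/2\rceil\rfloor\}$ components for some
$x\in\Sigma_k$ and some $\eta$ with $\nm{\eta}_0\le M$.
\item Suppose $d=r-1$ divides $q$ or $q+1$, as it always does when $r=3$.
Then the DeVore matrix has spark exactly $2\lceil q/d\rceil$. Consequently,
recovery of all of $\Sigma_k$ requires $q>kd$, even without noise.
\item Let $d\ge2$ be an integer, let $h>d$ be a prime power, and let
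$k\le h^{d+1}$ and $M=h^2$. Then some matrix satisfying the main assumption
with $q=kd+\sqrt M$ does not permit $(k,M)$-recovery.
\end{enumerate}
\end{theorem}

The construction for Item 2 adapts the regular polygon example of geometric
tomography \cite{GM}, in which two sets of points on a conic have the same
projections in many directions. We compose it with a map of degree $d$ that
has few values. Such maps are also used to limit list decoding of
Reed--Solomon codes \cite{BKR}.

\begin{proof}
\textbf{Proof of (1).} Take $D\le k$ columns with disjoint supports. Let
$y$ equal $1$ on $\lfloor q/2\rfloor$ rows of each, and $0$ elsewhere. Every
binary $x$ supported on these columns satisfies
$\nm{y-Ax}_0\le D\lceil q/2\rceil$. One such $x$ differs from $\Delta(y)$ in
all $D$ components. The choice $D=1$ proves the first claim. For the second,
the constant polynomials give $q$ columns with disjoint supports.

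\textbf{Proof of (2).} In a nonzero null vector, the rows of any column with
a nonzero coefficient must be covered by columns whose coefficients have the
opposite sign. So each sign occurs at least $\lceil q/d\rceil$ times. It
remains to find two disjoint sets of $\lceil q/d\rceil$ polynomials that
take the same multiset of values at every $a\in\F_q$.

Suppose that $d$ divides $q$. Let $L(X)=\prod_{a\in V}(X-a)$, where $V$ is
an additive subgroup of $\F_q$ of order $d$. Then $L$ is additive, and its
image $W$ is a subgroup of order $q/d$. Choose $\alpha\in\F_q\setminus W$,
and define
\[
f_t(X)=t\,(L(X)+\alpha-t),\qquad t\in W\cup(\alpha+W).
\]
These polynomials are distinct, since the coefficient of $X^d$ is $t$. For
each $a\in\F_q$, the map $t\mapsto L(a)+\alpha-t$ is a bijection from $W$ to
$\alpha+W$ that preserves $f_t(a)$.

Suppose that $d$ divides $q+1$. Let $\Gamma=\{t\in\F_{q^2}:t^{q+1}=1\}$, and
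let $W$ be its subgroup of $d$-th powers, which has order
$(q+1)/d=\lceil q/d\rceil$. The map $\theta\mapsto\theta^{q-1}$ takes
$\F_{q^2}^*$ onto $\Gamma$, so we can choose $\theta$ with
$\alpha:=\theta^{q-1}\notin W$. Fix $\omega\in\F_{q^2}\setminus\F_q$, and
define
\[
f_t(X)=t\theta(X-\omega)^d+t^{-1}\theta^q(X-\omega^q)^d,
\qquad t\in W\cup\alpha W .
\]
The two summands are conjugate over $\F_q$, so $f_t\in\F_q[X]$. These
polynomials are distinct, since $f_t(\omega^q)$ determines $t$. For
$a\in\F_q$ put $u=\theta(a-\omega)^d$. Then $f_t(a)=tu+u^q/t$ and
$u^{q-1}\in\alpha W$. Thus $t\mapsto u^{q-1}/t$ is a bijection from $W$ to
$\alpha W$ that preserves $f_t(a)$.

\textbf{Proof of (3).} Take two groups of $k$ columns. For each pair of
columns from different groups, create $d$ rows that contain just that pair.
Then give each group $h^2$ rows of its own, on which its columns are $k$
distinct columns of the DeVore matrix over $\F_h$ with $r=d+1$. The main
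assumption holds with $q=kd+h$. Let $y$ be $1$ on the rows of the first kind
and $0$ on the rest. If $x$ is the indicator of either group, then
$\nm{y-Ax}_0\le h^2$.
\end{proof}

In Item 3 one may take $k=h^{d+1}$, so the obstruction is present even when
$M$ is far below $q/2$.

\subsection{Limits on the Linear Program}

Theorem~\ref{thm:stat} requires $kM$ to be at most of order $q^3/\ln n$.
Apart from the logarithm, the linear program cannot do better for all $q$,
even if every column is only lightly corrupted. The example is the graph of
a field automorphism, a classical set with few directions \cite{Redei}.

\begin{theorem}\label{thm:lp}
Let $A$ be the DeVore matrix with $q=h^s$, where $h\ge3$ is a prime power
and $s\ge2$. Let $M=2(q/h)^2$, and suppose that $kM>2q^3$. For every
$\lambda>0$ and every $S$ of size $k$, there are $x$ supported on $S$ and
$\eta$ with $\nm{\eta}_0\le M$ and $\max_jt_j\le q/h$, such that $x$ does
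not minimize $F$ when $y=Ax+\eta$.
\end{theorem}

\begin{proof}
Suppose that $\lambda\ge q/h$, so that $\lambda^2k>q^3$, and take $\eta=0$.
By averaging, some vector $x$ of signs on $S$ has $\nm{Ax}_2^2\le qk$. Then
$F(0)=\nm{Ax}_1\le q\sqrt{qk}<\lambda k=F(x)$.

Suppose that $\lambda<q/h$. Put $f_t(X)=t^h-tX$ and
$v=\sum_{t\in\F_q}(\mathbf e_{f_t}-\mathbf e_{f_t+1})$, so that
$\nm{v}_1=2q$. Consider the block of rows $(a,\cdot)$. The additive map
$t\mapsto t^h-ta$ is a bijection unless $a=b^{h-1}$ for some $b\ne0$, and
$Av$ vanishes on the block when it is a bijection. If $a=b^{h-1}$, the
substitution $t=bu$ shows that the map is $h$-to-one onto $b^h\ker\Tr$,
where $\Tr$ is the trace from $\F_q$ to $\F_h$. In that case $Av$ vanishes
on the block if $\Tr(b^{-h})=0$. Otherwise it has exactly $2q/h$ nonzero
entries there, each equal to $\pm h$.

There are $(q-q/h)/(h-1)=q/h$ blocks of the last kind. Hence $\eta:=Av$
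satisfies $\nm{\eta}_0=M$, $\nm{\eta}_1=2q^2/h$ and $t_j\le q/h$ for all
$j$. For any $x$, we get $F(x+v)-F(x)\le2q\lambda-2q^2/h<0$.
\end{proof}

\subsection{Comparison and Computational Complexity}

Table~\ref{tab} compares the conditions for the DeVore matrix with $r=3$.
Its entries are computed from the theorems, and no simulations are involved.
As $k=M\to\infty$ with $n\le q^3$, condition \eqref{eq:new} requires
asymptotically one ninth of the measurements required by \eqref{eq:LV}.
For $r=3$ it is never worse than \eqref{eq:LV} once $k\ge9$, but it can be
worse for smaller $k$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|r|r|}
\hline
Decoder & $q$ must exceed & $q$ & $m$\\
\hline
One vote \cite{LV18} & $4k+2M$ & 601 & 361,201\\
Three votes & $\max\{2M,\,12\sqrt M,\,4k+4\sqrt M\}$ & 443 & 196,249\\
Linear program and vote & $\max\{2M,\,2k+12\sqrt M\}$ & 331 & 109,561\\
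Any (necessary condition) & $\max\{2M,\,2k\}$ & 211 & 44,521\\
\hline
\end{tabular}
\caption{Conditions for $(k,M)$-recovery with $r=3$. The last two columns
give the least admissible prime power $q$, and $m=q^2$, for $k=M=100$.}
\label{tab}
\end{table}

A vote takes $O(nq)$ operations, so the decoder of Theorem~\ref{thm:three}
is as fast as that of \cite{LV18} up to a constant factor. The linear
program has $O(n+m)$ variables and $O(nq+m)$ nonzero coefficients. It is
solvable in polynomial time, but it is not noniterative.

\section{Discussion and Conclusions}

A binary matrix with column weight $q$ can never correct $q/2$ corrupted
measurements. We have shown that, when its columns overlap little, it can
correct any smaller number at almost no cost in sparsity. For the DeVore
matrix with $r=3$, the largest recoverable sparsity is $\lceil q/2\rceil-1$
without noise, and $q/2-O(\sqrt q)$ with the largest correctable number of
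corruptions. On almost all supports, that number of corruptions is
compatible with sparsity of order $m/\ln n$. The exchange in \eqref{eq:LV}
is the cost of decoding each component from its own measurements.

Three points remain open. We have not determined the best coefficient of
$\sqrt M$ in \eqref{eq:new}. The matrix showing that such a term is needed
is not a DeVore matrix, so the term may be smaller for DeVore matrices over
prime fields. Finally, Theorem~\ref{thm:lp} concerns only the linear program
and fields with a proper subfield. It does not rule out a decoder that
tolerates a constant fraction of adversarial corruptions at sparsity of
order $m/\ln n$.

\end{document}
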